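# Byzantine Resilient Distributed Clustering with Limited Data Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many data points a fusion center must read to cluster a dataset in one round when $t$ of the machines storing it are Byzantines. Suppose that each group of $r>t$ machines stores the same $\ell$ points of an integer grid of polynomial side length at least $\ell^2$. Every machine sends $s$ bits, and the fusion center reads $Q$ points. Let $L=\lfloor r/(r-t)\rfloor$, and fix $t$, the dimension and $k\ge L$. If the Byzantines see the honest messages, we show that the optimal approximation factor for k-medians and k-means is $\max\{1,\ell/(sQ)\}^{1-1/L}$ up to logarithmic factors, provided that $Q$ and $s^2/\lceil \ell/Q\rceil$ exceed a polylogarithmic threshold. For $r\le 2t$, the least $s+Q$ that permits a constant factor is $\tilde\Theta(\ell^{1/2})$. It falls to $\tilde\Theta(\ell^{1/3})$ if the honest messages are private, and to a polylogarithm with shared randomness. The bounds concern communication and reads only, and our algorithms are not computationally efficient.**

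## I. Introduction

In distributed clustering, $m$ machines store parts of a dataset of $n$ points and send short summaries to a fusion center (FC), which selects $k$ centers. Storing every point on several machines protects this process against stragglers [1]. Bulusu, Gandikota, Mazumdar, Rawat and Varshney [2] (see also the longer version [3]) showed that it also protects against $t$ Byzantines, which may send arbitrary messages. For assignments with their $(t,\delta)$-Byzantine resilience property, they obtained approximation factors of $3(1+\delta)$ for k-medians and $10(1+\delta)$ for k-means.

The FC in [2] ranks the machines by evaluating their proposed centers on their data. It therefore reads the whole dataset, and the authors suggest that this requirement might be removable. If groups of $2t+1$ machines hold identical data, a majority vote removes it, as in [4]. We ask how far it can be reduced when there are fewer copies.

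Reads by the FC have been studied for exact gradient computation. With $r>t$ copies, $\lfloor t/(r-t)\rfloor$ local computations suffice if the FC may question the machines over many rounds [5], [6], or if it receives every individual value [7]. Refereed learning [8] also reduces the number of reads through interaction. These results do not cover the setting of [2], where each machine sends one short message.

That setting is related to symmetric alternation [9], in which two competing provers each send one message. Approximate counting is known to be hard for such proofs relative to an oracle [10], and top-down circuit lower bounds [11] yield tradeoffs between message length and queries. Public randomness makes counts easy to certify from below [12], and it can help a sublinear verifier exponentially [13]. The case $L=2$ of our first lower bound is a quantitative form of this known hardness. To our knowledge, the dependence on the redundancy, the algorithm that matches it, and the tradeoff for private messages are new.

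### A. Our Results

Consider the fractional repetition assignment with $r>t$ copies of each point and load $\ell$. It has the resilience property of [2] with $1+\delta=r/(r-t)$. Let $L=\lfloor 1+\delta\rfloor$. In the following summary, $k\ge2$, $t$ and the dimension are fixed, the data lie on an integer grid of side length $\Delta\ge \ell^2$, and powers of $\log(mn\Delta)$ are suppressed.

- If the Byzantines see the honest messages and $k\ge L$, every one-round algorithm with $s$ bits per machine and $Q$ reads has approximation factor $\tilde\Omega\big((\ell/sQ)^{1-1/L}\big)$.
- We match this bound whenever $Q$ and $s^2/\lceil\ell/Q\rceil$ exceed a polylogarithmic threshold. In that range the optimal exponent is a step function of the redundancy. It is $0$ for $r>2t$, $1/2$ for $3t/2<r\le 2t$, $2/3$ for $4t/3<r\le 3t/2$, and so on.
- If the honest messages are private, the same range permits a $(1+\varepsilon)$-approximation for every $r>t$. Conversely, for $r\le 2t$, every constant factor requires $s^2Q=\Omega(\ell)$.
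- If a common random string is drawn after the dataset is fixed, polylogarithmic $s$ and $Q$ give a $(1+\varepsilon)$-approximation for every $r>t$.

The lower bounds extend to every assignment with at most $r$ copies of each point, with $n/\binom mr$ in place of $\ell$.

### B. Outline and Notation

Section II defines the model. Section III gives the lower bounds, Section IV constructs the algorithms, and Section V concludes. The proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $d(\mathbf x,C)$ is the Euclidean distance from $\mathbf x$ to a set $C$. Entropy, mutual information and $\log$ are in base 2. The symbol $\tilde\Theta$ hides powers of $\log(mn\Delta)$.

## II. System Model

The dataset is a sequence $P=(\mathbf p_1,\dots,\mathbf p_n)$ of points of $\{0,\dots,\Delta\}^d$, with repetitions allowed. For a set $C\subset\mathbb R^d$ of at most $k$ centers,
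$$\mathrm{cost}(P,C)=\sum_{j\in[n]}d(\mathbf p_j,C)^z,$$
where $z=1$ for k-medians and $z=2$ for k-means. All our results hold for both. The minimum cost is $\mathrm{OPT}(P)$.

An assignment matrix $A\in\{0,1\}^{m\times n}$, fixed before the dataset, specifies which points each machine stores. At most $t\ge1$ machines are Byzantines. They are chosen before any coins are tossed, know $P$, and may collude.

**Definition II.1** ($(s,Q)$-algorithm)**.** Each machine sends one message of $s\ge1$ bits to the FC. The FC then adaptively reads at most $Q\ge1$ entries of $P$ and outputs a set $\hat C$ of at most $k$ centers. It may use secret coins, and it has no other information about $P$. The algorithm is *$\alpha$-approximate with error $\eta$* if, for every dataset and every attack, $\mathrm{cost}(P,\hat C)\le\alpha\,\mathrm{OPT}(P)$ with probability at least $1-\eta$.

In particular, a preliminary pass in which the FC sketches the dataset would cost $n$ reads. We distinguish three models.

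- **Open links.** The honest machines have independent coins, and the Byzantines see the honest messages before sending their own. Deterministic machines, as in [2], always fall under this model.
- **Private links.** The honest machines have independent coins, and the Byzantines see neither these coins nor the honest messages.
- **Shared coins.** The links are open, and everyone sees a common random string that is independent of $P$.

**Definition II.2** (Cell)**.** An *$(\ell,r)$-cell* of $A$ consists of $\ell$ indices and a set $T$ of $r$ machines, such that no machine outside $T$ stores any of these indices.

The fractional repetition code (FRC) divides the machines into $m/r$ groups and the dataset into $m/r$ equal parts, and gives each part to all the machines of one group. It has an $(\ell,r)$-cell with $\ell=nr/m$. By the pigeonhole principle, every assignment with at most $r$ copies of each point has one with $\ell\ge n/\binom mr$.

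*Problem Statement:* Find the smallest $\alpha$ achievable by an $(s,Q)$-algorithm in each model.

## III. Lower Bounds for Byzantine-resilient Clustering

Throughout this section, $A$ has an $(\ell,r)$-cell, $u=r-t$, and $L$ is an integer such that
$$t<r\le 2t,\qquad 2\le L\le\min\{k,\ r/u\},\qquad \ell\ge4k,\qquad \Delta\ge\ell^2. \tag{1}$$
The set $T$ contains $L$ disjoint teams $T_1,\dots,T_L$ of $u$ machines each. Any one team may be the only honest part of $T$. We construct one dataset for each team, so that the FC cannot distinguish the datasets and no solution is good for all of them.

### A. Datasets with No Common Solution

All points lie on one coordinate axis. Fix disjoint sets $I_1,\dots,I_{L-1}$ of indices in the cell, each of size $\nu=\lfloor\ell/(2L)\rfloor$. Let $h_0$ be a positive integer and let $4^Lh_0\le h\le\ell/8$. Put
$$g=\big\lfloor(h/h_0)^{1/(zL)}\big\rfloor\ge2,\qquad \Gamma=2h_0g^L .$$
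Given sets $Z_i\subseteq X_i\subseteq I_i$, define the dataset $P^a$, for $a\in[L]$, as follows.

- For $i<a$, the points indexed by $X_i$ are at $g^i$.
- For $a\le i<L$, the points indexed by $Z_i$ are at $g^i$.
- Fixed indices of the cell outside $\bigcup_i I_i$ hold $h_0$ points at $g^L$, and one point at each of $\Gamma,2\Gamma,\dots,(k-L)\Gamma$.
- Every other point is at $0$.

All coordinates are at most $2kh\le\ell^2$.

**Lemma III.1.** *Suppose that $|X_i|\ge h$ and $|Z_i|\le h_0$ for all $i$. If one set of $k$ centers is $\alpha$-approximate for all of $P^1,\dots,P^L$, then $\alpha\ge4^{-L-1}(h/h_0)^{1-1/L}$.*

### B. Lower Bound for Open Links

We choose $X_i$ at random and let $Z_i$ consist of those elements that the messages help the FC to locate. The next lemma shows that there are few of them. It is a variant of the arguments in [11] and of presampling [14].

**Lemma III.2.** *Let $X$ contain each element of a finite set independently with probability $\theta\in(0,1)$. Let $V$ be a finite random variable, jointly distributed with $X$. There is a set $Z\subseteq X$, determined by $(X,V)$, such that $\mathbb E|Z|\le I(X;V)$ and*
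$$\Pr[\,j\in X\setminus Z\mid V,Z\,]\le8\theta\quad\text{for every } j.$$

Applying the lemma $L-1$ times gives our first main result.

**Theorem III.3.** *Assume (1). With open links, every $\alpha$-approximate $(s,Q)$-algorithm with error at most $1/(4L)$ satisfies*
$$\alpha\ \ge\ c_L\left(\frac{\ell}{u\,s\,Q\,\log^{L-2}\ell}\right)^{1-1/L},$$
*where $c_L>0$ depends only on $L$.*

### C. Lower Bound for Private Links

The attack behind Theorem III.3 depends on the honest messages. With private links, the Byzantines can instead prepare for $O(us)$ independent samples of these messages. This is the sampling idea of Babai and Kimmel [15].

**Theorem III.4.** *Assume (1) with $L=2$. With private links, every $\alpha$-approximate $(s,Q)$-algorithm with error at most $1/8$ satisfies $\alpha^2u^2s^2Q\ge c\,\ell$, for an absolute constant $c>0$.*

## IV. Construction of Matching Algorithms

In this section, $A$ is the FRC with $r>t$ copies and load $\ell$, and $L=\lfloor r/(r-t)\rfloor\le t+1$. Let $0<\gamma\le1/10$ be an accuracy parameter. We call a quantity *small* if it is bounded by a fixed polynomial in $k,d,t,1/\gamma$ and $\log(mn\Delta)$.

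Each machine sends a sample that serves as evidence that the cost of a solution is high. A Byzantine can fabricate its sample, which a few reads will reveal. It can also choose a seed for which the true data give a misleading sample. Our algorithms differ in how they restrict that choice.

### A. Summaries and Samples

We use the following standard facts about sensitivity sampling [16].

**Lemma IV.1.** *There is a finite family $\mathcal C$ of center sets, with $\log|\mathcal C|$ small, for which the following hold.*

1. *Every dataset has a $(1+\gamma)$-approximate solution in $\mathcal C$.*
2. *Let a positively weighted point set with cost function $F$ be split into parts with cost functions $f_\beta$. Put $\sigma_\beta=\max_{C\in\mathcal C}f_\beta(C)/F(C)$, with $0/0=0$. Then $\sum_\beta\sigma_\beta\le10k$.*
3. *Every collection of at most $n$ data points has a positively weighted subset whose cost is within a factor $1\pm\gamma$ of its own on $\mathcal C$, and which can be encoded in a small number $B$ of bits.*

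Fix a rule that selects one such subset, called the *summary*. Split the $\ell$ points of each group into $N=\lceil\ell/b\rceil$ blocks of at most $b$ points. The FC can check a claimed summary of a block with $b$ reads. Within one group, let $f_\beta$ be the cost function of the summary of block $\beta$, and let $F=\sum_\beta f_\beta$.

We next use a discretized form of priority sampling [17], coordinated over all solutions as in [18]. Fix an integer $K$ and put
$$R=\lceil N/(\gamma K)\rceil .$$
A *seed* is a vector $\omega\in\{1/R,2/R,\dots,1\}^N$. Block $\beta$ has *tickets* $(\beta,j)$ for $j=0,1,2,\dots$. For a solution $C$, the *priority* of this ticket is $Kf_\beta(C)/(j+\omega_\beta)$. Let $\#_\omega(C,\tau)$ be the number of tickets with priority at least $\tau$, and let $S_\omega=\{\beta:\omega_\beta\le2K\sigma_\beta\}$.

**Definition IV.2** (Good seed)**.** A seed is *good* for a group if $|S_\omega|\le40kK$ and, for every $C\in\mathcal C$ with $F(C)>0$,
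$$\#_\omega\Big(C,\frac{F(C)}{1+3\gamma}\Big)\ge K,\qquad \#_\omega\Big(C,\frac{F(C)}{1-3\gamma}\Big)<(1-\gamma)K. \tag{2}$$
Otherwise it is *bad*.

**Lemma IV.3.** *If $K\ge\gamma^{-2}\big(3J+\ln(3|\mathcal C|)\big)$, then a uniformly random seed is bad with probability at most $e^{-3J}$.*

An honest machine with seed $\omega$ lists the blocks of $S_\omega$ with their summaries. If there are more than $40kK$ such blocks, it sends an empty list. For any machine $i$, let $G_i(C)$ be the $K$-th largest priority among the tickets of its listed blocks, computed from its seed and its claimed summaries. An empty list gives $G_i=0$. A ticket is *genuine* if the claimed summary of its block is correct.

**Lemma IV.4.** *For every $C\in\mathcal C$, the following hold.*

1. *If machine $i$ is honest and its seed is good, then $F(C)/(1+3\gamma)\le G_i(C)\le F(C)/(1-3\gamma)$.*
2. *If at least $(1-\gamma)K$ of the $K$ highest tickets of machine $i$ are genuine, then $G_i(C)\le R\,F(C)/(1-3\gamma)$. If its seed is also good, the factor $R$ can be omitted.*

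### B. Choice of Seeds

Without shared coins, the machines take their seeds from a fixed table, obtained as in Newman's argument [19]. We also use a tournament of the kind constructed by Erdős [20].

**Lemma IV.5.** *Let $J=\lceil\sqrt{NB}+3\log m\rceil+10$, and let $K$ satisfy the condition of Lemma IV.3. There is a table of $8^J$ seeds in which, whatever the data of a group, fewer than $J$ entries are bad. There is also a tournament on the table indices in which, for every set of at most $J$ indices, some index outside the set beats all its members.*

For two machines of the same group, we now define when machine $i'$ *accepts* machine $i$.

- **Open links.** An honest machine sends the first index that is good and beats every bad index, and uses that seed. Machine $i'$ accepts $i$ unless the index of $i'$ beats the index of $i$.
- **Private links.** Only the first $20m^3J\le 8^J$ entries are used. An honest machine sends a uniformly random index and uses that seed. It also sends a *blacklist* of all the bad indices. The FC removes every machine whose index is on a blacklist in its group. The remaining machines accept one another.
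- **Shared coins.** The common random string is the seed of every machine, and all machines accept one another.

In the first two models, a machine accepted by an honest machine has a good seed. With open links, at least one machine in every pair accepts the other.

### C. Byzantine-Resilient Clustering with Few Reads

Let $\kappa=(1+3\gamma)/(1-3\gamma)$ and $q=\lceil\gamma^{-1}\ln(20mt)\rceil$. Put $D(i,i')=1$ if $i'$ accepts $i$, and $D(i,i')=R$ otherwise. A message is *malformed* if it cannot be parsed, repeats a block, lists more than $40kK$ blocks, or blacklists more than $J$ indices.

---

**Algorithm 1** Byzantine-resilient clustering with limited data access

1. Each honest machine sends its list, together with the index and blacklist required by Section IV-B.
2. The FC removes the machines with malformed messages and, with private links, the blacklisted machines.
3. **Repeat** at most $t$ times, while there are remaining machines $i,i'$ in one group and $C\in\mathcal C$ with $G_i(C)>\kappa D(i,i')\,G_{i'}(C)$:
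   - Draw $q$ independent uniform samples from the $K$ highest tickets of $i$ for $C$, and read their blocks.
   - If all the sampled tickets are genuine, remove $i'$. Otherwise remove $i$.
4. With private links or shared coins, choose one remaining machine in each group. **Return** a minimizer over $\mathcal C$ of the sum of their functions $G_i$.
5. With open links, define a *scenario* as a choice of one remaining message in each group, such that at most $t$ of the $m$ machines sent something other than the message chosen for their group. For scenario $a$, let $U_a$ be the sum of the chosen functions $G_i$. **Return** the solution given by Lemma IV.6.

---

If a step cannot be carried out, the output is arbitrary. We show in the Appendix that there are at most $L$ scenarios, and that the tournament makes their cost functions comparable. The following lemma then gives the exponent of Theorem III.3.

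**Lemma IV.6.** *Consider at most $L$ functions $U_a:\mathcal C\to\mathbb R_{\ge0}$. Suppose that for all $a,a'$ we have $U_a\le\kappa R\,U_{a'}$, and at least one of $U_a\le\kappa U_{a'}$ and $U_{a'}\le\kappa U_a$. Then some $\hat C\in\mathcal C$ satisfies*
$$U_a(\hat C)\le\kappa^{L-1}R^{1-1/L}\min_{C\in\mathcal C}U_a(C)\quad\text{for every } a.$$

**Theorem IV.7.** *Let $0<\varepsilon\le1/2$ and $\Phi=\big(kdt\,\varepsilon^{-1}\log(mn\Delta)\big)^{c}$, for a sufficiently large absolute constant $c$. For the FRC with $r>t$, and for every $Q\ge\Phi$, Algorithm 1 gives an $\alpha$-approximate $(s,Q)$-algorithm with error $1/(10m)$ in each of the following cases.*

1. *Open links, with deterministic machines: $s\ge\Phi\lceil\ell/Q\rceil^{1/2}$ and $\alpha=(1+\varepsilon)\lceil\Phi\ell/(sQ)\rceil^{1-1/L}$.*
2. *Private links: $s\ge\Phi\lceil\ell/Q\rceil^{1/2}$ and $\alpha=1+\varepsilon$.*
3. *Shared coins: $s\ge\Phi$ and $\alpha=1+\varepsilon$.*

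Theorems III.3, III.4 and IV.7 together give the following.

**Corollary IV.8.** *Fix $d$, $k\ge2$ and $t<r\le2t$. Consider the FRC with $\ell\ge4k$, $\Delta\ge\ell^2$ and error $1/(10m)$.*

1. *Let $\Phi$ correspond to $\varepsilon=1/2$. If $k\ge L$, $Q\ge\Phi$ and $s\ge\Phi\lceil\ell/Q\rceil^{1/2}$, the optimal approximation factor with open links is*
$$\tilde\Theta\Big(\max\{1,\ \ell/(sQ)\}^{1-1/L}\Big).$$
2. *For every fixed $\alpha>1$, the least possible $s+Q$ is $\tilde\Theta(\ell^{1/2})$ with open links, $\tilde\Theta(\ell^{1/3})$ with private links, and at most polylogarithmic with shared coins.*

## V. Conclusion

We determined, up to logarithmic factors and for fixed $k$, $d$ and $t$, the tradeoff between message length and reads for constant-factor clustering on the FRC. With open links, and in the range of Corollary IV.8, we also determined the optimal approximation factor. Its exponent depends on the resilience parameter of [2] only through $\lfloor1+\delta\rfloor$.

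Three questions remain. When $s^2Q$ is far below $\ell$ and $r\le 2t$, our lower bounds exclude a constant factor without shared coins, but we do not know the optimal factor. Our bounds also differ by polynomial factors in $k$. Finally, the tables of Lemma IV.5 are not explicit and the algorithm searches over $\mathcal C$, so an efficient construction would be of interest.

## VI. Appendix

### A. Missing Proofs from Section III

*Proof of Lemma III.1.* Put $\lambda=g^z$. Then
$$h\ge h_0\lambda^L,\qquad \lambda\ge\tfrac14(h/h_0)^{1/L}. \tag{3}$$
The datasets are supported on the $k+1$ sites $0,g,\dots,g^L,\Gamma,\dots,(k-L)\Gamma$. In $P^a$, the site $g^a$ holds at most $h_0$ points. Placing centers at all the other sites shows that
$$\mathrm{OPT}(P^a)\le h_0\lambda^a .$$

Take open balls of radius $g/4$ around $0$, radius $g^i/4$ around $g^i$, and radius $\Gamma/4$ around each site $j\Gamma$. They are disjoint because $g\ge2$ and $\Gamma\ge2g^L$. Hence any set $C$ of $k$ centers misses one of them. Since $4^z\le16$, we have the following cases.

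- If $C$ misses the ball around $g^i$ with $i<L$, then $\mathrm{cost}(P^{i+1},C)\ge h\lambda^i/16$.
- If $C$ misses the ball around $0$, then $\mathrm{cost}(P^2,C)\ge h\lambda/16$. Indeed, this site holds at least $\ell/2-h_0-k\ge\ell/8\ge h$ points.
- If $C$ misses the ball around $g^L$ or around some $j\Gamma$, then $\mathrm{cost}(P^1,C)\ge h_0\lambda^L/16$.

In each case, (3) gives an $a$ with $\mathrm{cost}(P^a,C)\ge(\lambda^{L-1}/16)\,h_0\lambda^a$. Therefore $\alpha\ge\lambda^{L-1}/16\ge4^{-L-1}(h/h_0)^{1-1/L}$. □

*Proof of Lemma III.2.* Given $V$, inspect elements as follows. While some uninspected $j$ has
$$p:=\Pr[\,j\in X\mid V,\ \text{previous answers}\,]>8\theta,$$
take the first such $j$ and ask whether $j\in X$. Let $Z$ be the set of inspected elements that belong to $X$.

The pair $(V,Z)$ determines all the questions and answers, and it is determined by $V$ and the answers. An inspected element is never in $X\setminus Z$. An uninspected element has conditional probability at most $8\theta$ by the stopping rule. This proves the displayed inequality.

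Under the unconditional law of $X$, each answer is positive with probability $\theta$ given the previous ones. Under the law conditioned on $V$, a question with $p>8\theta$ therefore contributes a divergence, in nats, of
$$p\ln\frac p\theta+(1-p)\ln\frac{1-p}{1-\theta}\ \ge\ p\ln8-p\ \ge\ p .$$
By data processing and the chain rule, $I(X;V)$ is at least the expected sum of these values $p$. That expectation equals $\mathbb E|Z|$. □

*Proof of Theorem III.3.* Set
$$\theta=\frac1{64LQ},\qquad h=\frac{\theta\nu}2,\qquad \mu=us\big(4\log(\ell+1)\big)^{L-2},\qquad h_0=\lceil8L\mu\rceil .$$
Then $\ell/(512L^2Q)\le h\le\ell/8$. If $h<4^Lh_0$, the theorem follows from $\alpha\ge1$ by taking $c_L$ small. We may therefore use the datasets of Section III-A.

*The experiment.* Let $X_1,\dots,X_{L-1}$ be independent, with $X_a$ containing each element of $I_a$ independently with probability $\theta$. These sets determine $P^L$. Let $M_L$ be the $us$ bits that team $T_L$ sends when it runs honestly on $P^L$.

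For $a=L-1,\dots,1$, apply Lemma III.2 to $X_a$ and
$$V_a=(X_1,\dots,X_{a-1},\ M_{a+1},\dots,M_L,\ Z_{a+1},\dots,Z_{L-1}).$$
This gives $Z_a$, and $P^a$ is now determined. Let $M_a$ be the message of team $T_a$ when it runs honestly on $P^a$ with fresh coins.

Give the FC the messages $M_1,\dots,M_L$, fixed strings from the other machines of $T$, and honest messages from the machines outside $T$. The latter machines see only points at $0$ in every dataset. Run the FC on each of $P^1,\dots,P^L$, using the same messages and the same coins.

*Each run is a legal attack.* Conditioned on $P^a$, the message $M_a$ has its honest distribution. The $t$ machines of $T\setminus T_a$ see $P^a$ and $M_a$, so they can sample the other messages of $T$ from their conditional distribution. Thus run $a$ fails with probability at most $1/(4L)$. With probability at least $3/4$, all $L$ runs succeed.

*The sets have the required sizes.* Let $e_a=H(M_{a+1},\dots,M_L,Z_{a+1},\dots,Z_{L-1})$. Since $X_a$ is independent of $X_1,\dots,X_{a-1}$,
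$$\mathbb E|Z_a|\le I(X_a;V_a)\le e_a .$$
Encoding $Z_a$ as a list followed by an end symbol gives $H(Z_a)\le(e_a+1)\log(\ell+1)$. Hence
$$e_{L-1}\le us,\qquad e_{a-1}\le e_a+us+(e_a+1)\log(\ell+1).$$
By induction, $e_a\le us(4\log(\ell+1))^{L-1-a}\le\mu$. Markov's inequality gives $\Pr[|Z_a|>h_0]\le1/(8L)$. Chebyshev's inequality gives $\Pr[|X_a|<h]\le2/h\le1/(8L)$. So the size conditions of Lemma III.1 fail with probability at most $1/4$.

*The runs coincide.* Fix $a<L$. All the messages, and the dataset $P^1$, are generated from $(V_a,Z_a)$ using fresh coins. Given $(V_a,Z_a)$, the run on $P^1$ is therefore independent of $X_a$. By Lemma III.2, it reads an index of $X_a\setminus Z_a$ with probability at most $8\theta Q=1/(8L)$. The datasets differ only on $\bigcup_a(X_a\setminus Z_a)$. With probability at least $7/8$, all the runs consequently have the same output.

The three failure probabilities sum to at most $5/8$. In some outcome, the size conditions hold and one output is $\alpha$-approximate for all $L$ datasets. Lemma III.1 completes the proof. □

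*Proof of Theorem III.4.* Take $L=2$, define $\theta$ and $h$ as above, and put $h_0=1600(us)^2$. We may again assume $h\ge16h_0$.

Draw $X_1$, which determines $P^2$. Let $V$ consist of $J=100us$ independent honest messages $M^{(1)},\dots,M^{(J)}$ of team $T_2$ on $P^2$. Lemma III.2 gives $Z_1$ with $\mathbb E|Z_1|\le100(us)^2$. Let $M_1$ be a fresh honest message of $T_1$ on $P^1$, and let $M_2=M^{(j)}$ for an independent uniform $j\in[J]$. Run the FC on both datasets as before.

Given $P^1$, the message $M_2$ is independent of the coins of $T_1$ and of the machines outside $T$. The first run is thus a legal attack with private links, and it fails with probability at most $1/8$.

For the second run, fix $P^2$. Let $e(w,M)$ be the failure probability when $T_1$ sends $w$ and $T_2$ sends $M$. Sending a fixed string is a legal attack, so $\mathbb E\,e(w,M^{(1)})\le1/8$ for each of the $2^{us}$ strings $w$. The maximal form of Hoeffding's inequality gives
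$$\mathbb E\max_w\frac1J\sum_{j\in[J]}e(w,M^{(j)})\ \le\ \frac18+\sqrt{\frac{us\ln2}{2J}}\ <\ \frac14 .$$
Since $j$ is independent of $(X_1,V,M_1)$, the second run fails with probability less than $1/4$.

As in the previous proof, the size conditions fail with probability at most $1/4$, and the runs differ with probability at most $1/8$. The four probabilities sum to less than $1$. Lemma III.1 now gives $\alpha\ge(h/h_0)^{1/2}/64$, which is the claim. □

### B. Missing Proofs from Sections IV-A and IV-B

*Proof of Lemma IV.1.* Let $\mathcal C$ consist of the nonempty sets of at most $k$ points of the grid of mesh $1/\lceil10n\sqrt d/\gamma\rceil$ in $[0,\Delta]^d$.

For part 1, if $\mathrm{OPT}=0$, then $\mathcal C$ contains an optimal solution. Otherwise two distinct integer points share an optimal center, so $\mathrm{OPT}^{1/z}\ge1/2$. Optimal centers may be taken in $[0,\Delta]^d$. By Minkowski's inequality, rounding them to the grid increases $\mathrm{cost}^{1/z}$ by at most $\gamma/10$. This suffices.

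For part 2, let $w$ denote the weights and let $Y$ be an optimal solution for $F$. Let $\mathbf y\in Y$ have a cluster of total weight $w_{\mathbf y}>0$. For any point $\mathbf p$, we have $d(\mathbf y,C)^z\le2d(\mathbf p,\mathbf y)^z+2d(\mathbf p,C)^z$. Summing over the cluster gives
$$w_{\mathbf y}\,d(\mathbf y,C)^z\le2F(Y)+2F(C)\le4F(C).$$
For $\mathbf p$ in this cluster, we also have $d(\mathbf p,C)^z\le2d(\mathbf p,\mathbf y)^z+2d(\mathbf y,C)^z$. Therefore
$$\frac{w(\mathbf p)\,d(\mathbf p,C)^z}{F(C)}\le\frac{2w(\mathbf p)\,d(\mathbf p,\mathbf y)^z}{F(Y)}+\frac{8w(\mathbf p)}{w_{\mathbf y}}. \tag{4}$$
The right-hand sides do not depend on $C$, and they sum to at most $2+8k\le10k$.

For part 3, take unit weights and let $\pi$ be the distribution proportional to the right-hand side of (4). Draw $S=O(k\gamma^{-2}\ln(3|\mathcal C|))$ independent points from $\pi$, giving a sampled point $\mathbf p$ the weight $1/(S\pi(\mathbf p))$. The resulting cost estimate is unbiased, and each sample contributes at most $10kF(C)/S$. By the Chernoff bound, some outcome has relative error at most $\gamma/3$ on all of $\mathcal C$. The weights lie in $[1/S,\,2kn]$. Rounding them to powers of $1+\gamma/3$ gives the required encoding. □

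*Proof of Lemma IV.3.* Fix $C$ and $\tau>0$, and put $x_\beta=Kf_\beta(C)/\tau$. Block $\beta$ contributes
$$\big|\{j\ge0:\ j+\omega_\beta\le x_\beta\}\big| \tag{5}$$
tickets to $\#_\omega(C,\tau)$. Each positive multiple of $1/R$ has the form $j+\omega_\beta$ with probability $1/R$. Thus (5) has mean $\lfloor Rx_\beta\rfloor/R$. Since $N/R\le\gamma K$,
$$\frac{KF(C)}\tau-\gamma K\ \le\ \mathbb E\,\#_\omega(C,\tau)\ \le\ \frac{KF(C)}\tau .$$

The quantity (5) is a fixed nonnegative integer plus a Bernoulli variable, and the blocks are independent. Chernoff bounds therefore apply. The first count in (2) has mean at least $(1+2\gamma)K$, and the second has mean at most $(1-3\gamma)K$. Each inequality in (2) fails with probability at most $e^{-\gamma^2K}$.

By Lemma IV.1, $\mathbb E|S_\omega|\le2K\sum_\beta\sigma_\beta\le20kK$. Hence $|S_\omega|>40kK$ with probability at most $e^{-20kK/3}\le e^{-\gamma^2K}$. The total failure probability is at most $3|\mathcal C|e^{-\gamma^2K}\le e^{-3J}$. □

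*Proof of Lemma IV.4.* We first prove part 2. We may assume that $\tau=G_i(C)>0$. The genuine tickets show that $\#_\omega(C,\tau)\ge(1-\gamma)K$, where $\omega$ is the seed of machine $i$. For every seed, (5) is at most $Rx_\beta$, because it counts distinct positive multiples of $1/R$ not exceeding $x_\beta$. Thus
$$(1-\gamma)K\le RKF(C)/\tau .$$
This gives the first bound and shows that $F(C)>0$. If the seed is good, the second inequality in (2) forces $\tau<F(C)/(1-3\gamma)$.

The upper bound in part 1 follows, since all the tickets of an honest machine are genuine. For the lower bound, assume $F(C)>0$. A ticket with priority at least $F(C)/(1+3\gamma)\ge F(C)/2$ satisfies
$$\omega_\beta\le2Kf_\beta(C)/F(C)\le2K\sigma_\beta ,$$
so its block is listed. By (2), there are at least $K$ such tickets. □

*Proof of Lemma IV.5.* Whether a seed is good depends only on the $N$ summaries, which take at most $2^{NB}\le2^{J^2}$ values. Draw the $8^J$ seeds independently. By Lemma IV.3, the probability that some value of the summaries makes $J$ entries bad is at most
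$$2^{J^2}\cdot8^{J^2}\cdot e^{-3J^2}=(16/e^3)^{J^2}<1 .$$

Next, orient every pair of indices independently and uniformly. The probability that some set of $J$ indices is not beaten by a common outside index is at most
$$8^{J^2}\big(1-2^{-J}\big)^{8^J-J}\le\exp\big(J^2\ln8-4^J+1\big)<1 .$$
Smaller sets are contained in sets of size $J$. □

### C. Missing Proofs from Section IV-C

*Proof of Lemma IV.6.* Every tournament has a Hamiltonian path, so the functions can be ordered to satisfy $U_a\le\kappa U_{a+1}$. Put $U'_a=\kappa^aU_a$ and $\lambda=\kappa R^{1/L}$. Then
$$U'_a\le U'_{a'}\le\lambda^LU'_a\qquad\text{for } a\le a'.$$
Let $o_a=\min_CU'_a(C)$, which is nondecreasing in $a$. Let $a^*$ be the first index with $o_{a^*+1}>\lambda o_{a^*}$, or the last index if there is none. Take $\hat C$ to minimize $U'_{a^*}$.

For $a\le a^*$, we have $U'_a(\hat C)\le o_{a^*}\le\lambda^{L-1}o_a$. For $a>a^*$, we have $U'_a(\hat C)\le\lambda^Lo_{a^*}\le\lambda^{L-1}o_a$. Dividing by $\kappa^a$ proves the lemma. □

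*Proof of Theorem IV.7.* Take $\gamma=\varepsilon/(c_0(t+1))$, where $c_0$ is a large absolute constant.

*Parameters.* Put $b=\lfloor Q/(tq)\rfloor\ge1$. Step 3 then makes at most $tqb\le Q$ reads.

With shared coins, take $J=\lceil\log m\rceil+10$ and the least $K$ allowed by Lemma IV.3. A list takes $O(kK(B+\log N))$ bits, which is small.

In the other two models, take $J$ from Lemma IV.5, and let $K_0$ be the least value of $K$ allowed by Lemma IV.3. There is a small quantity $\Phi_0$ such that
$$N\le\Phi_0\lceil\ell/Q\rceil,\qquad K_0\le\Phi_0\lceil\ell/Q\rceil^{1/2},$$
and such that a list, an index and a blacklist fit in $\Phi_0K$ bits whenever $K\ge K_0$. Choose $c$ so that $\Phi\ge4\Phi_0^2/\gamma$, and set $K=\lfloor s/\Phi_0\rfloor$. Then $K\ge K_0$ and
$$R\le\left\lceil\frac{\Phi\lceil\ell/Q\rceil}{2s}\right\rceil\le\left\lceil\frac{\Phi\ell}{sQ}\right\rceil. \tag{6}$$
For $Q\le\ell$, the last step uses $\lceil\ell/Q\rceil\le2\ell/Q$. For $Q>\ell$, both ceilings equal $1$.

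*The seeds.* Let $\mathcal E$ be the event that every honest machine survives Step 2 with a good seed, and that every machine accepted by an honest machine has a good seed.

With open links, $\mathcal E$ always holds. With shared coins, it fails with probability at most $me^{-3J}\le1/(20m)$. With private links, the index of an honest machine is independent of all the blacklists, which contain at most $mJ$ indices in total. Some honest machine is therefore removed with probability at most
$$m\cdot\frac{mJ}{20m^3J}=\frac1{20m}.$$
Every group contains an honest machine, whose blacklist removes all the machines of that group with bad seeds. So $\Pr[\mathcal E]\ge1-1/(20m)$ in all three models. Condition on $\mathcal E$ and on the messages.

*The checks.* Consider an iteration of Step 3. If $i$ is honest, all its tickets are genuine and it is not removed. If $i'$ is honest, part 1 of Lemma IV.4 gives
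$$G_i(C)>\kappa D(i,i')\,G_{i'}(C)\ge\frac{D(i,i')\,F(C)}{1-3\gamma}.$$
By part 2 of that lemma, more than $\gamma K$ of the $K$ highest tickets of $i$ are not genuine. Hence $i'$ is removed with probability at most $(1-\gamma)^q\le1/(20mt)$. The same argument shows that two honest machines never trigger an iteration.

With overall probability at least $1-1/(10m)$, the event $\mathcal E$ holds and only Byzantines are removed. Assume this from now on. After $t$ iterations no Byzantine would remain, so Step 3 ends with
$$G_i\le\kappa D(i,i')\,G_{i'} \tag{7}$$
for all remaining machines $i,i'$ in the same group.

*Private links and shared coins.* Here $D=1$. Apply (7) in both directions to the machine chosen in Step 4 and an honest machine of its group. By Lemmas IV.1 and IV.4, the sum minimized in Step 4 is within a factor $1\pm O(\gamma)$ of $\mathrm{cost}(P,\cdot)$ on $\mathcal C$. The output is therefore $(1+O(\gamma))$-approximate.

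*Open links.* The honest machines of a group send identical messages. Choosing these messages gives a scenario $a_0$, and $U_{a_0}$ is within a factor $1\pm O(\gamma)$ of $\mathrm{cost}(P,\cdot)$ on $\mathcal C$.

If two scenarios differ in a group, each of its $r$ machines disagrees with at least one of them. They cannot differ in two groups, since that would give $2r>2t$ disagreements in total. Any two scenarios thus differ in exactly one group. This group is the same for all pairs: if one scenario differed from two others in different groups, those two would differ in both. In this group, each chosen message was sent by at least $r-t$ machines. Hence there are at most $L$ scenarios.

Of any two machines in this group, at least one accepts the other. By (7), the functions $U_a$ satisfy the conditions of Lemma IV.6. Applying its conclusion to $a_0$ gives
$$\mathrm{cost}(P,\hat C)\le(1+O(\gamma))\,\kappa^{L-1}R^{1-1/L}\,\mathrm{OPT}(P).$$
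Since $L\le t+1$, the choice of $\gamma$ and (6) complete the proof. □

*Proof of Corollary IV.8.* The error $1/(10m)$ is below the thresholds of both lower bounds. Part 1 combines Theorem III.3 with case 1 of Theorem IV.7.

For part 2, Theorem III.3 with two teams gives $sQ=\Omega(\ell)$ with open links. Theorem III.4 gives $s^2Q=\Omega(\ell)$ with private links. For the upper bounds, use $\varepsilon=\min\{\alpha-1,1/2\}$ in Theorem IV.7. Take $s=Q=\lceil\Phi\ell^{1/2}\rceil$ in case 1, $s=Q=\lceil2\Phi\ell^{1/3}\rceil$ in case 2, and $s=Q=\lceil\Phi\rceil$ in case 3. □
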